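\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\tr}{\operatorname{tr}}

\title{An All-or-Nothing Memory Threshold for\\ Approximating Real-Time Recurrent Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online training of recurrent networks needs gradient estimates that are both cheap and accurate. For a network with $n$ units, Kronecker Factored Real-Time Recurrent Learning (KF-RTRL) has $n$ times less variance than Unbiased Online Recurrent Optimization (UORO), but it propagates an $n\times n$ matrix. Backpropagation through time is exact, but it stores the history. We ask what an arbitrary algorithm can achieve if it affords neither. For almost every orthogonal recurrent matrix, with sign gates and sequences of polylogarithmic length, we find a sharp threshold at the entropy of the gates. Slightly more memory than this entropy gives the variance of KF-RTRL. With slightly less, every unbiased algorithm has the variance of UORO, up to polylogarithmic factors, and every biased one is almost uncorrelated with the long-range gradient. At the same threshold, the number of sequences that the best learner needs jumps from order $n$ to $n^{2-o(1)}$. We also determine the optimal variance for the orthogonally initialized Tanh-RNN, up to a constant in the exponent, and show that on long sequences the quadratic memory of KF-RTRL is necessary up to logarithms. The proofs rest on a new theorem saying that products of one random rotation with arbitrary gates cannot be compressed.
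\end{abstract}

\section{Introduction}

To learn a long-term dependency, a Recurrent Neural Network (RNN) must relate a loss to events many steps earlier. Until the loss arrives, the learning algorithm has to keep some record of those steps.

Two exact records are classical. Backpropagation Through Time (BPTT) keeps the activations of all $T$ steps, or of the last few in its truncated form \cite{peng}. Real-Time Recurrent Learning (RTRL) \cite{rtrl} keeps the $n^3$ derivatives of the state with respect to the weights. UORO \cite{uoro} replaces these derivatives by an unbiased but noisy estimate. Mujika, Meier and Steger \cite{kf} reduced its variance by a factor $n$ with KF-RTRL, which propagates an $n\times n$ matrix through the network.

One would like to have this factor $n$ with only a few numbers per unit. The Kronecker Triple Product of Benzing et al.\ \cite{ok} has such a small state, but it turned out to be noisier. This could be a defect of that particular construction. It is natural to expect a gradual trade-off, in which half the memory of BPTT costs a constant factor in noise.

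We prove that the trade-off is a step. An algorithm that falls short of the history by a vanishing fraction does essentially no better than one that stores two vectors. The networks on which this happens are typical ones: the recurrent matrix is a uniformly random rotation, as in orthogonal initialization \cite{saxe}.

Our results are as follows.
\begin{itemize}
\item For networks with sign gates, the least possible variance jumps by a factor $n^{1-o(1)}$ at the entropy of the gates (Theorem~\ref{thm:main}). The lower bound allows any running time and gates that depend on the state.
\item The amount of data needed for learning jumps at the same point, whether or not the learner uses gradients (Theorem~\ref{thm:learn}).
\item In the Tanh-RNN, $\Theta(\log n)$ bits per unit are necessary for any polynomial gain over UORO, and sufficient for the whole gain of KF-RTRL (Theorem~\ref{thm:tanh}).
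\item For memory sizes $S$ up to $n^2$, there are networks on which a factor $n^2/S$ is lost, up to logarithms, already on sequences of length $O(S/n)$ (Theorem~\ref{thm:large}).
\item We derive all these lower bounds from one random matrix inequality (Theorem~\ref{thm:rip}).
\end{itemize}

\section{Related Work}

The closest earlier result is that of Benzing et al.\ \cite{ok}, who found the unbiased approximation of one RTRL update that has least variance among Kronecker sums with a given number of terms. Cooijmans and Martens \cite{cooijmans} analyzed the variance of UORO and also removed a factor of order $n$ from it. These results concern estimates stored in a prescribed format, whereas we only count bits. Biased approximations are surveyed in \cite{marschall}, and architectures with cheap exact RTRL are studied in \cite{irie}. Recent experiments suggest that much of the gradient computation is redundant in practice \cite{merin}. We show that in the networks studied here the long-range part has almost no redundancy.

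Memory is known to affect the sample complexity of parity learning \cite{raz} and of linear regression \cite{sharan}. There the bottleneck lies between samples. Here it lies inside one sequence, and the memory between sequences may be unlimited. Our passage from Fisher information to sample complexity follows Barnes, Han and \"Ozg\"ur \cite{barnes}.

Asymptotic freeness of weights and gates was proved in \cite{yang,collins}. We need a statement that holds for all gate sequences at once. Our first step combines freeness with concentration of measure, an idea used by Voiculescu \cite{voiculescu}, and gives only a factor $\sqrt n$. To reach $n$, we use the chaining bound of Krahmer, Mendelson and Rauhut \cite{kmr} and Maurey's covering argument, as is done for restricted isometries \cite{kmr,rv}. The new step that makes these tools applicable is a decoupling inequality for a repeated random rotation, modelled on Gaussian decoupling \cite{arcones}. We also use a variant of min-entropy splitting \cite{damgard}. Our matching algorithms combine known devices: random probes \cite{uoro}, random truncation \cite{artbp} and subsampled activations \cite{oktay}.

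\section{Real-Time Recurrent Learning with Bounded Memory}\label{sec:model}

We use the notation of \cite{kf}. The state $h_t\in\mathbb R^n$ is obtained by point-wise operations from $z_t=\gamma Wh_{t-1}+Ux_t$. Here $W$ is uniformly distributed on $SO(n)$, $\gamma\le 1$, and $x_t$ has dimension $O(n)$. We call the diagonal matrix $D_t=\partial h_t/\partial z_t$ the \emph{gate}. Let $\hat h_{t-1}$ be the row vector that the trained weights multiply; unless stated otherwise, it is the concatenation of $h_{t-1}$ and $x_t$. By Lemma~1 of \cite{kf}, the derivative of $h_t$ with respect to these weights obeys $G_t=\gamma D_tWG_{t-1}+\hat h_{t-1}\otimes D_t$, with $G_0=0$. Therefore
\begin{equation}\label{eq:G}
G_T=\sum_{s=1}^T\gamma^{T-s}\,\hat h_{s-1}\otimes J_s,\qquad J_s=D_TW\cdots D_{s+1}WD_s .
\end{equation}

An \emph{online algorithm with $S$ bits} knows the weights, the input distribution and the time. It can read a random string $\omega$ that is independent of the inputs. At step $t$ it sees $x_t$, $h_{t-1}$ and $D_t$, and replaces its memory $M_{t-1}\in\{0,1\}^S$ by $M_t$. After step $T$ it receives the derivative $g$ of the loss with respect to $h_T$, and outputs an estimate $Y=Y(M_T,\omega,g)$ of the gradient $gG_T$. Computation is free.

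We take $g$ uniform on $\{-1,1\}^n$ and independent of everything else, so that $\E\|gA\|^2=\|A\|^2$ for the Hilbert--Schmidt norm. The algorithm is \emph{unbiased} if the mean of $Y$ over $\omega$ is $gG_T$. Its \emph{noise} is
\[
V=n^{-3}\,\E\|Y-gG_T\|^2 .
\]
For $Y=gG'_T$ this is, up to a constant, the mean variance of the entries of $G'_T$ used in \cite{kf}. In these units UORO has noise of order $1$ and KF-RTRL has noise $O(1/n)$, when $\gamma<1$ is fixed.

Our variance bounds use a test matrix $Z$ that is determined by the inputs. Let $\bar Z=\E[Z\mid M_T,\omega]$. Then
\begin{equation}\label{eq:cs}
|\E\langle Y,gZ\rangle|=|\E\langle Y,g\bar Z\rangle|\le\big(\E\|Y\|^2\;\E\|\bar Z\|^2\big)^{1/2}.
\end{equation}
For an unbiased algorithm, $\E\langle Y,gZ\rangle=\E\langle G_T,Z\rangle$ and $\E\|Y\|^2=n^3V+\E\|G_T\|^2$. Hence
\begin{equation}\label{eq:test}
n^3V\ \ge\ \frac{(\E\langle G_T,Z\rangle)^2}{\E\|\bar Z\|^2}-\E\|G_T\|^2 .
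\end{equation}
Throughout, $n$ is sufficiently large, $\log$ is the natural logarithm, and $c,C$ are positive constants that may change from line to line. \emph{Almost every} $W$ means all but a fraction $e^{-\Omega(n)}$.

\section{The Memory Threshold}

A \emph{sign-gated network} has $h_t=D_tz_t$, where the diagonal entries of $D_t$ are $\pm1$. The signs may be supplied as a second input. They may also be the signs of $z_t$, which gives the absolute value activation. Such gates preserve norms, so old terms of \eqref{eq:G} do not vanish. We assume
\begin{equation}\label{eq:assume}
\log n\le T\le n^{1/11},\qquad \gamma=1-\tfrac1{2T},\qquad \|\hat h_0\|\ge\sqrt n,\qquad \|\hat h_t\|\le T\sqrt n\ \text{ for }t<T .
\end{equation}
The norm bounds hold, for example, if $h_0=0$, $U=I$ and $x_t\in\{-1,1\}^n$.

\begin{theorem}\label{thm:main}
For almost every $W$, the following holds for all sign-gated networks and input distributions satisfying \eqref{eq:assume}. Let $p$ be the law of $d=(D_1,\dots,D_T)$, and let $R$ be such that $\Pr[p(d)>2^{-R}]\le1/n$.
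\begin{enumerate}
\item If $S\le R-Cn\log n\log T$, then every unbiased algorithm with $S$ bits has noise $V\ge c/T^6$. Moreover, for every algorithm with $S$ bits, biased or not, the expected cosine between $Y$ and the first step's contribution $g(\hat h_0\otimes J_1)$ is at most $CT^3/\sqrt n$.
\item There is an unbiased algorithm with $O(n\log T)$ bits and $V=O(T^4)$.
\item There is an unbiased algorithm with $nT+O(n\log T)$ bits and $V=O(T^4/n)$.
\end{enumerate}
\end{theorem}

For uniformly random gates, $R=nT$. Let $\log^2n\le T\le n^{o(1)}$. Then the least noise is $n^{\pm o(1)}$ for all memory sizes from $Cn\log T$ up to $(1-o(1))nT$, and it is at most $n^{-1+o(1)}$ at $(1+o(1))nT$.

For other gate distributions, suppose that $\Pr[p(d)<2^{-R'}]\le\eta$. At each time, at most $2^{R'}$ prefixes have probability at least $2^{-R'}$. Storing an index into this list replaces $nT$ by $R'$ in statement 3, outside an event of probability $\eta$. Thus the threshold lies at the entropy whenever $-\log_2p(d)$ is concentrated and much larger than $n\log n\log T$.

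We now describe the steps of the proof. The details are in the appendix.

\subsubsection*{Why a product of Jacobians cannot be compressed}

A \emph{contraction} is an $n\times n$ matrix of spectral norm at most $1$. Write $\tau(A)=\frac1n\tr A$. For a sequence $d=(D_1,\dots,D_j)$ of contractions, define the \emph{word}
\[
P_d=D_jW\cdots D_2WD_1W,\qquad P_\emptyset=I .
\]
The \emph{overlap} of two sequences is $\kappa(d,d')=\prod_t\tau(D_t^\top D'_t)$ if they have equal length, and $0$ otherwise. It does not depend on $W$.

Fix a length $k$ and a set $\cD$ of at most $2^m$ contractions, where $m\ge n$. For sign gates, $m=n$. Put $\delta=k^{3/2}\sqrt m/n$.

\begin{lemma}\label{lem:trace}
Let $\delta_W$ be the maximum of $|\tau(P_d^\top P_{d'})-\kappa(d,d')|$ over all sequences $d,d'$ from $\cD$ of length at most $k$. Then $\E\delta_W^2\le C\delta^2$ and $\Pr[\delta_W>C\delta]\le e^{-n}$. The same holds for the set of all diagonal contractions, with $m=Cn\log n$.
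\end{lemma}

Let $\mu$ be the conditional law of the gates given the memory. The best estimate of $P_d$ is $\sum_d\mu(d)P_d$. If two samples from $\mu$ have small overlap, Lemma~\ref{lem:trace} bounds the squared norm of this estimate by about $n\delta$, which is at least $\sqrt n$. We need a bound close to $1$, the value obtained by storing a single column of $P_d$.

Call a measure $\mu$ on $\cD^k$ of mass at most $1$ \emph{spread at $j$}, where $1\le j<k$, if
\[
\sum_{d,d'}\mu(d)\mu(d')\,\kappa(d_{\le j},d'_{\le j})^2\le\frac2n
\quad\text{and}\quad
\sum_{d,d'}\mu(d)\mu(d')\,\kappa(d_{>j},d'_{>j})^2\le\frac2n .
\]

\begin{theorem}\label{thm:rip}
With probability at least $1-e^{-n}$ over $W$, every measure $\mu$ that is spread at some $j$, and all vectors $v_d$ of any common dimension with $\|v_d\|\le1$, satisfy
\[
\Big\|\sum_d\mu(d)\,v_d\otimes P_d\Big\|\le\Delta:=C(k+\log n)^3\sqrt{m/n}.
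\]
\end{theorem}

The measure may be chosen after seeing $W$. This is what allows both the algorithm and the gates to depend on the weights.

The obstacle in the proof is that $P_d$ has degree $k$ in $W$. The next lemma inserts an independent Gaussian matrix at a position of our choice, and the resulting expression is linear in that matrix. Write $P_d=P_d^+P_d^-$, with $P_d^+=P_{d_{>j}}$ and $P_d^-=P_{d_{\le j}}$.

\begin{lemma}\label{lem:dec}
Fix $1\le j<k$ and any set of measures $\mu$ on $\cD^k$ of mass at most $1$. Let $\Gamma$ be an $n\times n$ standard Gaussian matrix independent of $W$. Then
\[
\E\sup_\mu\Big\|\sum_d\mu(d)P_d\Big\|\le C\sqrt{\frac kn}\;\E\sup_\mu\Big\|\sum_d\mu(d)P_d^+\Gamma P_d^-\Big\|+Ck^{3/2}\delta\sqrt n .
\]
\end{lemma}

Near the threshold, the memory can determine nearly all the gates, and we do not know where the missing ones are. The last lemma finds suitable positions $j$.

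\begin{lemma}\label{lem:split}
Let $k\le n$ and let $W$ satisfy the conclusion of Theorem~\ref{thm:rip}. Suppose that for each sequence $d'$ from $\cD$ of length at most $k$, at most $2^r$ sequences $d$ from $\cD$ have $\kappa(d,d')^2>1/n$. Let $d\in\cD^k$ be random with law $p$, where $\Pr[p(d)>2^{-R}]\le1/n$. If a random variable $M$ takes at most $2^S$ values and
\[
S\le R-2r-m-7\log_2n,
\]
then every random vector $v$ with $\|v\|\le1$ satisfies $\E\big\|\E[v\otimes P_d\mid M]\big\|^2\le C\Delta^2$.
\end{lemma}

For sign gates, $r=O(n\log n\log T)$. The first statement of Theorem~\ref{thm:main} follows by taking the normalized oldest term of \eqref{eq:G} as the test matrix.

\subsubsection*{Comparison with UORO, KF-RTRL and BPTT}

The table shows the situation for uniform gates and $T=\lceil\log^2n\rceil$. Polylogarithmic factors in the noise are omitted.

\begin{center}
\begin{tabular}{lll}
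\toprule
Algorithm & Memory & Noise $V$\\
\midrule
UORO \cite{uoro} & $O(n^2)$ numbers & $1$\\
KF-RTRL \cite{kf} & $O(n^2)$ numbers & at most $1/n$\\
BPTT & $O(nT)$ numbers & $0$\\
\midrule
Two vectors & $O(n\log T)$ bits & at most $1$\\
Any unbiased algorithm & $(1-o(1))nT$ bits & at least $1$\\
The gates and one vector & $(1+o(1))nT$ bits & at most $1/n$\\
\bottomrule
\end{tabular}
\end{center}

The scope of the lower bound should be kept in mind. It concerns a fixed memory limit for one sequence, with the weights read-only while that sequence runs. If memory can be pooled over a batch, one can store some sequences completely and ignore the rest. It also assumes that the direction $g$ is not known in advance. Finally, we have not optimized the powers of $T$, so the bound is asymptotic and gives no useful numbers at current network sizes.

\section{Consequences for Learning and for Other Networks}

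\subsection{The Amount of Data Needed for Learning}

It is remarked in \cite{kf} that UORO could make up for its variance with $n$ times more data. Below the threshold, every learner has to pay this price.

Consider the task of learning the initial state, or equivalently the embedding of the first symbol. A teacher starts from an unknown $h_0=\theta$ with $\|\theta\|\le1$ and runs $h_t=D_tWh_{t-1}$ with uniform sign gates. The learner knows $W$. It sees the gates one at a time, and then the label $y=h_T+\xi$ with $\xi\sim\mathcal N(0,I)$. This is repeated for $N$ independent sequences. The learner may keep $S$ bits $M$ about the current gates until the label arrives. All earlier pairs $(M,y)$ remain available to it for free. Its \emph{risk} is $\sup_\theta\E\|\hat\theta-\theta\|^2$.

\begin{theorem}\label{thm:learn}
Let $\log n\le T\le n^{1/11}$. For almost every $W$, every learner with $S\le nT-Cn\log n\log T$ has risk at least $c\min\{1,n^2/(NT^6)\}$. Risk $O(n^2/N)$ is attained with $O(n\log T)$ bits, and risk $n/N$ with $nT$ bits.
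\end{theorem}

For $\log^2n\le T\le n^{o(1)}$, a small constant risk thus takes $O(n)$ sequences at the threshold and $n^{2-o(1)}$ sequences just below it.

\subsection{The Tanh-RNN}

Next we turn to the regime of the main theorem of \cite{kf}, in which the Jacobians have spectral norm at most $1-\epsilon$ for a fixed $\epsilon\in(0,1)$. Let $\gamma=1-\epsilon$, $h_0=0$ and $h_t=\tanh(\gamma Wh_{t-1}+x_t)$, with independent inputs $x_t\sim\mathcal N(0,I)$. We train the recurrent weights, so $\hat h_t=h_t^\top$. Let $V(b)$ be the infimum of the noise over unbiased algorithms with $bn$ bits.

\begin{theorem}\label{thm:tanh}
There are $c,C>0$, depending only on $\epsilon$, such that the following holds for almost every $W$ and all $T\ge\log n$. If $C\le b\le c\log n$ and $\ell=(\log n)/b$, then
\[
n^{-C/\log\ell}\le V(b)\le n^{-c/\log\ell}.
\]
If $b\ge C\log n$, then $V(b)\le C/n$.
\end{theorem}

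In particular, with $o(\log n)$ bits per unit no unbiased algorithm improves on UORO by a power of $n$, even though the network forgets at an exponential rate.

\subsection{Memory up to $n^2$}

The factors of $T$ in Theorems~\ref{thm:main} and~\ref{thm:learn} restrict them to memory sizes well below $n^2$. This restriction disappears if we may choose the network.

\begin{theorem}\label{thm:large}
Let $Cn\log n\le S\le n^2$. There are a network with $n$ units in the class of \cite[Lemma~1]{kf} and a distribution of input sequences of length $O(S/n)$ such that $h_T=Ph_0$, where $P$ is an orthogonal matrix determined by the inputs, and the following holds.
\begin{enumerate}
\item Every unbiased estimate $Y$ of $gP$ from $S$ bits has $\E\|Y\|^2\ge\frac{cn^2}{S\log^5n}\,\|P\|^2$.
\item In the task of learning $h_0$, the least risk with $S$ bits lies between $c\min\{1,\frac{n^3}{NS\log^5n}\}$ and $\frac{Cn^3\log n}{NS}$.
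\end{enumerate}
\end{theorem}

In this task the gradient has a single Kronecker term. The matrix that KF-RTRL propagates is then a multiple of $P$, which suffices for risk $n/N$. Up to logarithms, no smaller state achieves this.

\section{Conclusion}

We have asked whether the factor $n$ that KF-RTRL gains over UORO can be had with little memory. For almost every sign-gated network, and horizons $n^{o(1)}$, its price is the entropy of the gates, and paying most of this price buys almost nothing. On long sequences the price can be the quadratic memory that KF-RTRL already uses. The same limits apply to the amount of data needed by any learner.

We do not know whether the sharp threshold for a random $W$ extends to all $T$ much smaller than $n$. Losses whose direction $g$ is partly known in advance are also left open. An algorithm with a small state would have to exploit structure of this kind, or structure in the recurrent matrix, as is done by diagonal architectures.

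\appendix
\section{Appendix}

\subsection{Basic Notation and Cited Results}

We write $\langle A,B\rangle=\tr(A^\top B)$ and $\|A\|^2=\langle A,A\rangle$. A contraction has $\|A\|\le\sqrt n$, and multiplying by a contraction does not increase this norm. Hence a word of length $k$ is a $k$-Lipschitz function of $W$. We use the following published results.

\begin{enumerate}
\item[(F1)] \emph{Concentration} \cite[Theorem~5.17]{meckes}. If $f$ is $\Lambda$-Lipschitz on $SO(n)$ and $n\ge3$, then $\Pr[|f(W)-\E f(W)|\ge u]\le2\exp(-cnu^2/\Lambda^2)$.

\item[(F2)] \emph{Chaining} \cite[Theorem~3.5(a) and (2.1)]{kmr}. Let $\mathcal A$ be a bounded set of matrices with covering numbers $\mathcal N(u)$ in the spectral norm, and let $\xi$ be a standard Gaussian vector. Then
\[
\E\sup_{A\in\mathcal A}\|A\xi\|\le C\sup_{A\in\mathcal A}\|A\|+C\int_0^\infty\sqrt{\log\mathcal N(u)}\,du .
\]

\item[(F3)] \emph{Matrix Bernstein inequality} \cite{tropp}. The average of $q\ge\log n$ independent copies of a random $n^2\times n^2$ matrix of spectral norm at most $1$ has expected spectral distance at most $C\sqrt{(\log n)/q}$ from its mean.

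\item[(F4)] \emph{The $\pi/2$ theorem} \cite{nesterov}. If $K$ is positive semidefinite and $\|v_i\|\le1$, then $\sum K_{ij}\langle v_i,v_j\rangle\le\frac\pi2\max_{s_i=\pm1}\sum K_{ij}s_is_j$.

\item[(F5)] \emph{Van Trees inequality} \cite{gill}, in the form of \cite[(8)]{barnes}. If a regular model with parameter in $[-a,a]^n$ has Fisher information of trace at most $\mathcal I$ everywhere, then every estimator has risk at least $n^2/(\mathcal I+\pi^2n/a^2)$.
\end{enumerate}

Let $B$ be antisymmetric, with independent $\mathcal N(0,1/n)$ entries above the diagonal. Then $\E[B_{ij}B_{kl}]=(\mathbf 1_{i=k,j=l}-\mathbf 1_{i=l,j=k})/n$, so every fixed matrix $X$ satisfies
\begin{equation}\label{eq:BXB}
\E[BXB]=\tfrac1nX^\top-\tau(X)I .
\end{equation}
In particular, $\E[B^2]=-\alpha I$ with $\alpha=1-1/n$.

To \emph{round} a vector to a grid means to move each coordinate at random to one of the two neighbouring grid values, preserving its mean. By a volume bound, an integer vector of dimension $O(n)$ and norm at most $K\sqrt n$, with $K\ge2$, can be stored in $O(n\log K)$ bits.

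\subsection{Proof of Lemma \ref{lem:trace}}

We first show that any two fixed sequences of contractions of length at most $k$ satisfy
\begin{equation}\label{eq:mean}
|\E\tau(P_d^\top P_{d'})-\kappa(d,d')|\le Ck^3/n .
\end{equation}
The left side is at most $2$, so we may assume $k^3\le cn$. We integrate by parts on $SO(n)$, as in the Schwinger--Dyson equations. For fixed $B$, invariance of the uniform measure shows that $\frac{d}{ds}f(We^{sB})|_{s=0}$ has mean zero. This derivative is a sum over the occurrences of $W$ in $f$. In each term, one $W$ is replaced by $WB$, or one $W^\top$ by $-BW^\top$. We apply this to functions that already contain one factor $B$, and then average over $B$ using \eqref{eq:BXB}.

\paragraph{Single words.} Let $a_j$ be the supremum of $(\E\tau(P_d)^2)^{1/2}$ over all sequences of $j\ge1$ contractions. The choice $f=\tau(P_dB)$ gives
\[
\alpha\,\E\tau(P_d)=\sum_{i=1}^{j-1}\E\Big[\tfrac1n\tau(P_{d_{>i}}P_{d_{\le i}}^\top)-\tau(P_{d_{>i}})\,\tau(P_{d_{\le i}})\Big].
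\]
The function $\tau(P_d)$ is $j/\sqrt n$-Lipschitz. By (F1), its standard deviation is at most $C_0j/n$. Therefore
\[
a_j\le(C_0+2)\frac jn+2\sum_{i=1}^{j-1}a_ia_{j-i}.
\]
We may assume $2(C_0+3)^2k^2\le n$. Induction then gives $a_j\le(C_0+3)j/n$ for $j\le k$.

\paragraph{A traceless matrix in the middle.} Let $A$ have trace zero and spectral norm at most $2$, and let $d,d'$ have length less than $k$. Take $f=\tau(P_d^\top W^\top AWBP_{d'})$. Differentiating the $W$ that immediately precedes $B$ gives $-\alpha\,\tau(P_d^\top W^\top AWP_{d'})$.

In each of the fewer than $2k$ other terms, the two copies of $B$ enclose a matrix $X$. By \eqref{eq:BXB}, the term has absolute value at most $2/n+2|\tau(X)|$. There are three cases.
\begin{itemize}
\item If the differentiated factor lies in $P_{d'}$, then $X$ is a nonempty word.
\item If it is the $W^\top$ preceding $A$, then $X=W^\top AW$ has trace zero.
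\item If it lies in $P_d^\top$, where $d=(D_1,\dots,D_j)$, then $X=W^\top D_i^\top\cdots W^\top D_j^\top W^\top AW$ for some $i\le j$. Cancelling the outer factors and transposing gives $\tau(X)=\tau(D_iA^\top WP_{d_{>i}})$. This is twice the normalized trace of a nonempty word.
\end{itemize}
In each case $\E|\tau(X)|\le Ck/n$. Hence
\begin{equation}\label{eq:traceless}
|\E\tau(P_d^\top W^\top AWP_{d'})|\le Ck^2/n .
\end{equation}

Now take two nonempty sequences, with last entries $D$ and $D'$. Write $D^\top D'=\tau(D^\top D')I+A$. By \eqref{eq:traceless}, we may delete both last entries and multiply by $\tau(D^\top D')$, with an error of at most $Ck^2/n$ in the mean. Repeat until one sequence is empty. What remains is $\tau(I)=1$ if the lengths were equal. Otherwise it is the normalized trace of a nonempty word, whose mean is $O(k/n)$. This proves \eqref{eq:mean}.

\paragraph{Uniformity.} The error in the mean is at most $\min\{2,Ck^3/n\}\le Ck^{3/2}/\sqrt n\le C\delta$. By (F1), $\tau(P_d^\top P_{d'})$ deviates from its mean by $u$ with probability at most $2\exp(-cn^2u^2/k^2)$. There are $e^{O(km)}$ pairs of sequences. A union bound gives $\Pr[\delta_W>Cu\delta]\le e^{-u^2km}$ for $u\ge1$, which implies both claims.

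For diagonal contractions, replace each entry by the nearest multiple of $1/n$. This leaves $(2n+1)^n$ matrices, and changes each trace and each overlap by at most $2k/n$. \qed

\subsection{Proof of Lemma \ref{lem:dec}}

We let $W$ perform a Brownian motion on $SO(n)$ for a short time, and insert the driving noise into the word. Averaging over this noise returns a multiple of the original word, up to terms controlled by Lemma~\ref{lem:trace}.

Let $B_s$ be antisymmetric and independent of $W$, with entries above the diagonal that are independent Brownian motions of variance $s/n$. By \eqref{eq:BXB}, the It\^o rule is
\[
dB\,X\,dB=\big(\tfrac1nX^\top-\tau(X)I\big)\,ds .
\]
The solution of $dO_s=O_s\,dB_s-\frac\alpha2O_s\,ds$ with $O_0=I$ satisfies $d(O_sO_s^\top)=0$, so it stays in $SO(n)$. Put $W_s=WO_s$. For each fixed $s$, the matrix $W_s$ is uniform on $SO(n)$ and independent of the path $B$, because it is uniform conditionally on that path.

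Let $P_d(s)$ and $P_d^\pm(s)$ be the words evaluated at $W_s$, and let $Q_d(s)=P_d^+(s)B_sP_d^-(s)$. With $\lambda=\alpha k/2$, It\^o's product rule gives
\begin{align*}
dP_d(s)&=\big(-\lambda P_d(s)+E_d(s)\big)\,ds+\text{martingale increment},\\
dQ_d(s)&=\big(-\lambda Q_d(s)-\alpha P_d(s)+E'_d(s)\big)\,ds+\text{martingale increment}.
\end{align*}
The term $-\alpha P_d(s)$ is the covariation of $B_s$ with the factor $W_s$ immediately to its left. All other covariations are collected in $E_d$ and $E'_d$. Each has the form
\[
X_1\big(\tfrac1nX^\top-\tau(X)I\big)X_2,
\]
where $X$ is the part of the product between the two differentials. We bound the three kinds of such terms, using $1/n\le\delta$.
\begin{itemize}
\item \emph{No factor $B_s$ remains.} This covers the at most $k^2$ terms of $E_d$ and at most $k$ terms of $E'_d$. Here $X$ is a nonempty word over $\cD$, so $|\tau(X)|\le\delta_{W_s}$. The norm is at most $\sqrt n(1/n+\delta_{W_s})$, which has mean at most $C\delta\sqrt n$.
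\item \emph{$B_s$ lies in $X_1$ or $X_2$.} The norm is at most $\|B_s\|(1/n+\delta_{W_s})$. By independence and $\E\|B_s\|\le\sqrt{sn}$, this has mean at most $C\delta\sqrt{sn}$.
\item \emph{$B_s$ lies in $X$.} The norm is at most $\|B_s\|/n+\sqrt n|\tau(X)|$. Given $W_s$, the variable $\tau(X)$ is a centred Gaussian of variance at most $2s/n^2$. The maximum of $|\tau(X)|$ over the at most $k^22^{km}$ choices has mean at most $C\sqrt{skm}/n\le C\delta\sqrt s$.
\end{itemize}
There are at most $k^2$ terms of the last two kinds. Consequently
\begin{equation}\label{eq:err}
\E\max_d\|E_d(s)\|\le Ck^2\delta\sqrt n,\qquad
\E\max_d\|E'_d(s)\|\le C(k+k^2\sqrt s)\,\delta\sqrt n .
\end{equation}

The stochastic integrands are square integrable, so the martingale terms vanish when we take expectations given $W$. Solving the two resulting linear equations, with $P_d(0)=P_d$ and $Q_d(0)=0$, gives
\[
\E[Q_d(t)\mid W]=-\alpha te^{-\lambda t}P_d+\int_0^te^{-\lambda(t-s)}\,\E\big[E'_d(s)-\alpha(t-s)E_d(s)\,\big|\,W\big]\,ds .
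\]
Set $t=1/k$. The coefficient of $P_d$ has absolute value at least $c/k$. By \eqref{eq:err}, the maximum over $d$ of the norm of the integral has mean at most $C\sqrt k\,\delta\sqrt n$. Jensen's inequality now yields
\[
\E\sup_\mu\Big\|\sum_d\mu(d)P_d\Big\|\le Ck\;\E\sup_\mu\Big\|\sum_d\mu(d)Q_d(1/k)\Big\|+Ck^{3/2}\delta\sqrt n .
\]
Finally, $(W_{1/k},B_{1/k})$ has the same law as $(W,(\Gamma-\Gamma^\top)/\sqrt{2kn})$. Since $\Gamma^\top$ has the law of $\Gamma$, the triangle inequality completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:rip}}

Fix $j$ and let $\mu$ range over the measures that are spread at $j$. This set does not depend on $W$. Condition on $W$, and regard
\[
A_\mu:\ \Gamma\mapsto\sum_d\mu(d)P_d^+\Gamma P_d^-
\]
as an $n^2\times n^2$ matrix. We bound the two terms in (F2).

For the first term, the Cauchy--Schwarz inequality and the definition of spread measures give
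\[
\|A_\mu\|^2=n^2\sum_{d,d'}\mu(d)\mu(d')\,\tau(P_d^{+\top}P_{d'}^+)\,\tau(P_d^{-\top}P_{d'}^-)\le n^2\big(\sqrt{2/n}+\delta_W\big)^2 .
\]
Hence $\E\sup_\mu\|A_\mu\|\le Cn\delta$. Two small traces appear here where Lemma~\ref{lem:trace} alone gave one, which is the purpose of the decoupling.

For the second term, note that $A_\mu$ is a convex combination of at most $2^{km}+1$ fixed matrices of spectral norm at most $1$, one of which is zero. Sample from this combination. By (F3), for $u\le2$ the matrix $A_\mu$ is within $u/2$ of an average of $\lceil Cu^{-2}\log n\rceil$ of them. So $\log\mathcal N(u)\le Ckm\,u^{-2}\log n$. For $u\le n^{-2}$ we use the volume bound $\log\mathcal N(u)\le n^4\log(C/u)$ instead. Together these give
\[
\int_0^\infty\sqrt{\log\mathcal N(u)}\,du\le C\sqrt{km}\,\log^{3/2}n .
\]
By Lemma~\ref{lem:dec},
\[
\E\sup_\mu\Big\|\sum_d\mu(d)P_d\Big\|\le C\sqrt{\frac kn}\big(n\delta+\sqrt{km}\log^{3/2}n\big)+Ck^{3/2}\delta\sqrt n\le C(k+\log n)^3\sqrt{\frac mn}.
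\]
The supremum is a $k$-Lipschitz function of $W$. By (F1), with probability at least $1-e^{-n}$ it exceeds its mean by at most $Ck^2$, for all $j<k$ simultaneously.

To include the vectors, apply (F4) to $K_{dd'}=\mu(d)\mu(d')\langle P_d,P_{d'}\rangle$. Up to a factor $\sqrt{\pi/2}$, it suffices to treat $v_d=\pm1$. The restrictions of $\mu$ to $\{v_d=1\}$ and to $\{v_d=-1\}$ are both spread at $j$, so this costs a further factor $2$. \qed

\subsection{Proof of Lemma \ref{lem:split}}

Let $\mu$ be the conditional law of $d$ given $M$, and let $v_d=\E[v\mid d,M]$. Put $K=n^32^r$ and $q=K^{-2}2^{-m}$. Call $d$ \emph{heavy} if $\mu(d)>q$, and let $\beta$ be the $\mu$-mass of the heavy sequences.

With probability at least $1-1/n$, the observed value of $M$ has probability at least $2^{-S}/n$. If in addition $p(d)\le2^{-R}$, then $\mu(d)\le n2^{S-R}\le q$. Therefore $\E\beta\le2/n$.

For a sequence $d$ that is not heavy, let $j(d)\in\{1,\dots,k\}$ be the least $j$ such that the prefix $d_{\le j}$ has $\mu$-probability at most $1/K$. Let $\mu_j$ be the restriction of $\mu$ to the sequences that are not heavy and have $j(d)=j$. By definition, every prefix of length $j$ has $\mu_j$-mass at most $1/K$.

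At most $K$ prefixes of length $j-1$ have $\mu$-probability above $1/K$. So at most $K2^m$ prefixes of length $j$ occur in $\mu_j$. It follows that every suffix $d_{>j}$ has $\mu_j$-mass at most $K2^mq=1/K$. For $j=k$, this says that the total mass of $\mu_k$ is at most $1/K$.

If $\mu_j$ has mass at least $n^{-2}$, then $j<k$, and we normalize $\mu_j$ to a probability measure. Each prefix and each suffix now has probability at most $2^{-r}/n$. For two independent samples, the prefixes thus have $\kappa^2>1/n$ with probability at most $1/n$, and so do the suffixes. Since $\kappa^2\le1$, the normalized measure is spread at $j$.

The remaining pieces have total mass at most $k/n^2\le1/n$. Theorem~\ref{thm:rip} and $\|P_d\|\le\sqrt n$ give
\[
\Big\|\sum_d\mu(d)\,v_d\otimes P_d\Big\|\le\Delta+\sqrt n\,(\beta+1/n).
\]
Squaring and using $\E\beta^2\le2/n$ proves the lemma. \qed

\subsection{Proof of Theorem \ref{thm:main}}

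\paragraph{Statement 1.} Let $\cD$ be the set of diagonal sign matrices, $m=n$ and $k=T$. Take $W$ satisfying Theorem~\ref{thm:rip} and $\delta_W\le CT^{3/2}/\sqrt n$.

For two sequences of equal length, let $e_t$ be the Hamming distance from $D_t$ to the nearer of $\pm D'_t$. Then $|\kappa|=\prod_t(1-2e_t/n)\le\exp(-2\sum_te_t/n)$. So $\kappa^2>1/n$ forces $\sum_te_t<a:=\frac14n\log n$. For fixed $d'$, this leaves at most $2^T(enT/a)^a$ sequences $d$. Hence Lemma~\ref{lem:split} applies with $r=O(n\log n\log T)$. For $S\le R-Cn\log n\log T$, every $M$ with at most $2^S$ values and every $v$ with $\|v\|\le1$ satisfy
\begin{equation}\label{eq:key}
\E\big\|\E[v\otimes P_d\mid M]\big\|^2\le CT^6 .
\end{equation}

Choose $v=\hat h_0/\|\hat h_0\|$ and $Z=v\otimes J_1$. Note that $J_s=P_{(D_s,\dots,D_T)}W^\top$. Applying \eqref{eq:key} for each fixed $\omega$ gives $\E\|\bar Z\|^2\le CT^6$.

For $s>1$, the words defining $J_s$ and $J_1$ have different lengths, so $|\langle J_s,J_1\rangle|\le n\delta_W$. By \eqref{eq:G} and \eqref{eq:assume},
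\[
\langle G_T,Z\rangle\ge\tfrac12n^{3/2}-T^2n^{3/2}\delta_W\ge\tfrac14n^{3/2},\qquad\|G_T\|\le T^2n .
\]
Now \eqref{eq:test} gives $V\ge c/T^6-T^4/n$. The second term is negligible because $T\le n^{1/11}$.

For the cosine, apply \eqref{eq:cs} to the output $Y/\|Y\|$, taken to be $0$ if $Y=0$. Since $J_1$ is orthogonal, $\|gZ\|=\sqrt n$. The expected cosine is therefore at most $CT^3/\sqrt n$.

\paragraph{Statement 3.} Draw $s$ uniformly from $\{1,\dots,T\}$. Store all the gates, and a rounding $u$ of $\hat h_{s-1}$ to the integers. Output $T\gamma^{T-s}g(u\otimes J_s)$. This is unbiased by \eqref{eq:G}. Since $\|u\|=O(T\sqrt n)$, the vector $u$ takes $O(n\log T)$ bits, and the second moment of the output is $O(T^4n^2)$.

\paragraph{Statement 2.} Draw $s$ and store $u$ as before. Also draw a uniform index $i$, and let $\mathbf e_i$ be the $i$-th basis vector. In place of the gates, keep a \emph{probe} $w$. It starts as $D_s\mathbf e_i$, is multiplied by $D_tW$ at each later step, and is rounded at every step to the grid of mesh $1/(T\sqrt n)$. Each rounding moves it by at most $1/T$. So $\|w\|\le2$, and $w$ takes $O(n\log T)$ bits. At the end its mean over the roundings is $J_s\mathbf e_i$. The output $nT\gamma^{T-s}g(u\otimes w\mathbf e_i^\top)$ is therefore unbiased, and has second moment $O(T^4n^3)$. \qed

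\subsection{Proof of Theorem \ref{thm:learn}}\label{app:learn}

The label is $y=P\theta+\xi$ with $P=P_d$. Condition on the learner's randomness and on all earlier pairs $(M,y)$. The law of the current $M$ then does not depend on $\theta$. Given $M$, the label has density $f(y)=\E_P\,\varphi(y-P\theta)$, where $\varphi$ is the standard Gaussian density and $\E_P$ refers to the conditional law of $P$. This is a finite Gaussian mixture, so the model is regular.

Put $\bar y=\E_PP\theta$, $a=P\theta-\bar y$ and $u=y-\bar y$. Then $\E_Pa=0$, $\E_P\|a\|^2\le1$ and $\|a\|\le2$. Jensen's inequality gives $f(y)\ge e^{-1/2}\varphi(u)$. Also
\[
\nabla_\theta f(y)=\E_P\big[P^\top(u-a)\,\varphi(u-a)\big].
\]
Let $(P',a')$ be an independent copy of $(P,a)$. The identity $\varphi(u-a)\varphi(u-a')/\varphi(u)=e^{\langle a,a'\rangle}\varphi(u-a-a')$ shows that
\[
\int\frac{\|\nabla_\theta f\|^2}{f}\,dy\le e^{1/2}\,\E_{P,P'}\Big[e^{\langle a,a'\rangle}\big(\langle P,P'\rangle+\langle P^\top a',P'^\top a\rangle\big)\Big].
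\]
The second summand contributes $O(1)$. The kernel $e^{\langle a,a'\rangle-4}$ is positive semidefinite with diagonal at most $1$. It is therefore the Gram matrix of vectors $v$ of norm at most $1$, and the first summand contributes $e^{9/2}\|\E[v\otimes P\mid M]\|^2$.

By \eqref{eq:key}, each sequence adds at most $CT^6$ to the trace of the Fisher information. The chain rule for Fisher information bounds the total by $CNT^6$. Now (F5), applied on the cube $[-n^{-1/2},n^{-1/2}]^n$, shows that the risk is at least $n^2/(CNT^6+\pi^2n^2)$.

With $nT$ bits the learner knows $P$, and the average of the vectors $P^\top y$ has risk $n/N$. With $O(n\log T)$ bits it keeps a probe $w$ with mean $P\mathbf e_i$, for a uniform $i$. Then $n\langle w,y\rangle\mathbf e_i$ has mean $\theta$ and second moment $O(n^2)$, so averaging gives risk $O(n^2/N)$. \qed

\subsection{Proof of Theorem \ref{thm:tanh}}

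In this proof, constants may depend on $\epsilon$. By taking $c$ small, we may assume that $\ell$ exceeds any given constant. Since $\ell\le\log n$, every polylogarithmic factor is at most $n^{1/\log\ell}$.

\paragraph{Lower bound.} We test against a word of sign matrices that are correlated with the true gates. Let $j=\lceil2\log n/\log\ell\rceil$ and $k=2j<\log n$. Take $W$ satisfying Theorem~\ref{thm:rip} for sign gates and all lengths below $\log n$. Let it also satisfy Lemma~\ref{lem:trace} for diagonal contractions and length $K=\lceil(\log n)/\epsilon\rceil$, so that $\delta_W\le n^{-1/2+o(1)}$.

Given the earlier inputs, the entries $(D_t)_{ii}=\tanh'((\gamma Wh_{t-1})_i+(x_t)_i)$ are independent and have continuous laws. Let $\Sigma_t$ be the diagonal matrix with entry $+1$ where $(D_t)_{ii}$ exceeds its conditional median, and $-1$ elsewhere. The $\Sigma_t$ are independent uniform sign matrices. Put
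\[
d=(\Sigma_{T-k+1},\dots,\Sigma_T),\qquad Z=n^{-1/2}\,\hat h_{T-k}\otimes P_dW^\top .
\]

We first bound $\E\langle G_T,Z\rangle$ from below. The conditional mean of $(\Sigma_tD_t)_{ii}$ is the mean absolute deviation of $(D_t)_{ii}$ from its median. It is nonnegative. By compactness, it is bounded below by a positive constant whenever $|(\gamma Wh_{t-1})_i|\le2$, and the same holds for the conditional mean of $(h_t)_i^2$. Since $\|h_{t-1}\|^2\le n$, at least $3n/4$ indices meet this condition. By Hoeffding's inequality there is $c_1\in(0,1)$ such that, with probability $1-e^{-\Omega(n)}$,
\[
\|h_{T-k}\|^2\ge c_1n\qquad\text{and}\qquad\tau(\Sigma_tD_t)\ge c_1\ \text{ for }T-k<t\le T .
\]
Expand $\langle G_T,Z\rangle$ using \eqref{eq:G}. On this event, the term whose word has length $k$ is at least $n^{3/2}((\gamma c_1)^{k+1}-\delta_W)$. The other terms of length at most $K$ have total absolute value at most $n^{3/2}\delta_W/\epsilon$. The longer ones contribute at most $n^{3/2}\gamma^K/\epsilon\le\sqrt n/\epsilon$. Outside the event, $|\langle G_T,Z\rangle|\le n^{3/2}/\epsilon$. Since $(\gamma c_1)^{k+1}=n^{-O(1/\log\ell)}\ge n^{-1/10}$, we obtain
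\[
\E\langle G_T,Z\rangle\ge n^{3/2-C/\log\ell}.
\]

Next we bound $\bar Z$. Consider a uniform sequence of $j$ sign matrices and a fixed one. Their overlap is a product of $j$ independent averages $\tau_t$ of $n$ uniform signs, and $\E e^{n\tau_t^2/4}\le\sqrt2$. If $\kappa^2>1/n$, the inequality of arithmetic and geometric means gives
\[
\sum_t\tau_t^2>jn^{-1/j}\ge\frac{2b\sqrt\ell}{\log\ell}\ge8b .
\]
By Markov's inequality, this has probability at most $2^{j/2}e^{-2bn}\le2^{-bn}n^{-2}$.

Fix $\omega$. With probability at least $1-1/n$, the conditional law of $d$ given $M_T$ is at most $n2^{bn}$ times the uniform law. It is then spread at $j$. Theorem~\ref{thm:rip} gives $\E\|\bar Z\|^2\le\Delta^2+1=O(\log^6n)$. Since $\|G_T\|\le n/\epsilon$, inequality \eqref{eq:test} yields $V\ge n^{-C/\log\ell}$.

\paragraph{Upper bounds.} The algorithm has two integer parameters $k,q\ge1$. It treats recent and old terms of \eqref{eq:G} separately.

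Divide the units into $q$ groups of size at most $\lceil n/q\rceil$. To sketch a vector in $[-1,1]^n$, choose a uniform group using $\omega$, round its entries to $\pm1$, multiply them by $q$, and set all other entries to zero. Keep independent sketches of $h_{t-1}$ and of the diagonal of $D_t$ for the last $k$ steps. This takes $2k\lceil n/q\rceil$ bits. Substituting the sketches into the last $k$ terms of \eqref{eq:G} is unbiased, by multilinearity. A sketched gate $\tilde D$ satisfies $\E\|\tilde DX\|^2=q\|X\|^2$, and a sketched vector has mean squared norm $qn$. So this part has second moment at most $q^{k+1}n^2/\epsilon^2$.

For the old terms, put $\rho=\gamma^{1/3}$ and let $\omega$ mark each step independently with probability $1-\rho$. At a marked step $s$, draw a uniform index $i$, store a rounding $u$ of $\hat h_{s-1}$ to $\pm1$, and set $w=D_s\mathbf e_i$. At an unmarked step $t$, replace $w$ by $\rho D_tWw$. In both cases round $w$ to the grid of mesh $n^{-1/2}$. Then $\|w\|\le2/(1-\rho)$ at all times, so $u$ and $w$ take $O(n)$ bits.

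If the last mark $s$ exists and $T-s\ge k$, add
\[
\frac{n\rho^{T-s}}{1-\rho}\;g(u\otimes w\mathbf e_i^\top)
\]
to the output. The last mark is $s$ with probability $(1-\rho)\rho^{T-s}$, and then $w$ has mean $\rho^{T-s}J_s\mathbf e_i$. So this is an unbiased estimate of the old terms, with second moment $O(\rho^{2k}n^3)$.

Altogether, $Cn+2k\lceil n/q\rceil$ bits give $V\le C(q^{k+1}/n+\rho^{2k})$. Taking $q=1$ and $k$ a large multiple of $\log n$ gives $V\le C/n$. Taking $q=\lceil\ell\rceil$ and $k=\lfloor\log n/(8\log q)\rfloor$ uses at most $Cn+bn/2\le bn$ bits and gives $V\le n^{-c/\log\ell}$. \qed

\subsection{Proof of Theorem \ref{thm:large}}

We use a set $\cD$ with much more entropy than the sign matrices, so that words of length $O(\log n)$ suffice.

\paragraph{The gates.} Let $b=\lceil C_1S/(n\log n)\rceil\le n$, for a large constant $C_1$. Divide the coordinates into intervals with lengths in $[b,2b)$. Consider random block diagonal matrices whose blocks are independent uniform rotations of these intervals.

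For two independent such matrices, $\tr(D^\top D')$ is a sum of at most $n/b$ independent centred variables. Each is subgaussian with an absolute constant, by (F1) applied to its block. Hence $\Pr[|\tau(D^\top D')|>\frac12]\le2e^{-cnb}$. A union bound gives a set $\cD$ of $2^m$ such matrices with $|\tau(D^\top D')|\le\frac12$ for all $D\ne D'$, where $m=\Theta(nb)=\Theta(S/\log n)$.

Let $k=3\lceil\log_2n\rceil$ and let $d$ be uniform on $\cD^k$, so that $R=km$. For large $C_1$ we have $m\ge n$ and $S\le km/2$. Two sequences with $\kappa^2>1/n$ differ in fewer than $\frac12\log_2n$ positions, so we may take $r=k+\frac m2\log_2n$. Then $R-2r-m-7\log_2n\ge km/2$. Fix a $W$ satisfying Theorem~\ref{thm:rip}. Lemma~\ref{lem:split} gives
\begin{equation}\label{eq:key2}
\E\big\|\E[v\otimes P_d\mid M]\big\|^2\le\frac{CS\log^5n}{n}.
\end{equation}

\paragraph{The network.} Let $\Pi$ be the shift matrix. The input consists of four vectors $x_t^1,\dots,x_t^4\in[-1,1]^n$, and
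\[
h_t=x_t^1\odot h_{t-1}+x_t^2\odot\Pi h_{t-1}+x_t^3\odot\Pi^\top h_{t-1}+x_t^4\odot Wh_{t-1}.
\]
This is a point-wise function of linear maps of $(h_{t-1},x_t)$, with bounded derivatives on the bounded states that occur below. One step can apply $W$ or any tridiagonal orthogonal matrix.

An orthogonal matrix of size $b'$ is a product of at most $2b'$ tridiagonal orthogonal matrices. Indeed, parallel Givens elimination \cite{sameh} reduces it to a diagonal sign matrix in $2b'-3$ stages, each consisting of rotations of disjoint pairs of adjacent rows. The blocks can be treated simultaneously. So the network applies $P=P_d$ in $O(kb)=O(S/n)$ steps.

\paragraph{The bounds.} Apply \eqref{eq:cs} and \eqref{eq:key2} with $Z=P$. Since $\E\langle Y,gP\rangle=\|P\|^2=n$, statement 1 follows. For the lower bound in statement 2, use \eqref{eq:key2} in place of \eqref{eq:key} in Section~\ref{app:learn}. For the upper bound, note that a probe takes $O(n\log n)$ bits. Averaging $\Theta(S/(n\log n))$ independent probes per sequence gives risk $O(n/N+n^3\log n/(NS))$, and the second term dominates because $S\le n^2$. \qed

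\end{document}
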